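# $(3,k)$-Minimal Deterministic Sorting Below the Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parallel algorithm is $(\alpha,k)$-minimal if it runs in $\alpha$ rounds and keeps every machine within a factor $k$ of an even share of the workload and the network traffic. Huang and Fu gave a deterministic algorithm for sorting $n\ge t^3$ objects on $t$ machines that is $(3,\,1+2/r+rt^3/n)$-minimal, where $r$ is a sampling parameter. We lower the exponent $3$ to $11/5$ without adding a round. Our algorithm is deterministic and comparison-based, and it is $(3,1+o(1))$-minimal whenever $n=\omega(t^{11/5}\log^2t)$. It uses one fixed permutation per machine, obtained by the probabilistic method. With explicit permutations the exponent is $9/4$. For keys of $t^{o(1)}$ bits, a second explicit deterministic algorithm is $(3,1+o(1))$-minimal for $n\ge t^{2+\gamma}$, for any fixed $\gamma>0$. We also prove that deterministic comparison-based $(3,O(1))$-minimal sorting requires $n=\Omega(t^2)$.

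## 1 Introduction

Programs for a **computer cluster**, whether written in MPI or in MapReduce, alternate between local computation and the exchange of messages. Each exchange forces the machines to synchronize, and the most heavily loaded machine determines how long the others wait. A good algorithm therefore needs both few rounds and an even load. The notion of an **$(\alpha,k)$-minimal algorithm**, due to Huang and Fu [12], records both quantities without hiding constants.

### 1.1 The Sorting Problem

There are $n$ objects spread evenly over $t$ machines. They must be redistributed so that the machines hold consecutive portions of the sorted order. The main sorting theorem of [12] states that their deterministic algorithm SMMS is
$$(3,\;1+2/r+rt^3/n)\text{-minimal for } n\ge t^3 .$$
The imbalance in this bound vanishes only when $n$ grows faster than $t^3$.

The cubic term arises because each machine contributes about $rt$ regular samples, and all $rt^2$ of them must fit within the share $n/t$ of one machine. The same threshold appears in columnsort [13]. It is unavoidable for sorting networks with three data exchanges [6]. The deterministic algorithms known to us that handle smaller inputs use more exchanges (see Section 5). We show that three are enough.

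### 1.2 Main Contributions

Throughout, $\Lambda=1+\ln t$.

(1) We give a deterministic comparison-based algorithm, DealSort. For every integer $r\ge4$ and $n\ge rt^{11/5}\Lambda^2$, it is
$$\big(3,\;1+4/r+O(rt^{11/5}\Lambda^2/n)\big)\text{-minimal}.$$
Each machine stores one input-independent permutation of the machines. Almost every choice of these permutations works for all inputs at once, but we have no explicit choice that provably does. An explicit choice gives the same statement with $9/4$ in place of $11/5$ (Theorem 2).

(2) For $\lambda$-bit keys we give an explicit deterministic algorithm, SketchSort. For every fixed $\gamma>0$, it is $(3,1+3/r)$-minimal when $n\ge(r\lambda)^{C}t^{2+\gamma}$, where $C$ depends only on $\gamma$ (Theorem 3). Like SMMS, it moves the data only once.

(3) We prove that every deterministic comparison-based $(3,k)$-minimal sorting algorithm has $k\ge\frac1{16}(t^2/n)^{1/4}$ (Theorem 4). The best exponent for such algorithms therefore lies between $2$ and $11/5$.

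Section 2 fixes the model. Section 3 presents and analyzes the two algorithms, and Section 4 proves the lower bound. Section 5 discusses related work, and Section 6 concludes.

## 2 $(\alpha,k)$-Minimal Algorithm

The machines are $\mathcal M_1,\dots,\mathcal M_t$, where $t\ge2$. Write $m=n/t$ and $[u]=\{1,\dots,u\}$. We specialize the definition in [12] to sorting.

**Number of rounds.** A round contains one exchange of messages, with local computation before and after it. SMMS has three rounds under this convention: it gathers samples, broadcasts boundaries, and redistributes the data.

**Workload.** In each round a machine is assigned at most $km$ objects. We count copies and samples as well.

**Network transmission.** In each round a machine sends and receives at most $2km$ words in total. A word is one object or one integer of $O(\log n)$ bits. A word sent to several machines is charged once for each recipient. Our algorithms bound the two directions separately by $km$.

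**Computation.** In each round a machine takes $O((n\log n)/t)$ time.

## 3 Sorting

Machine $\mathcal M_i$ starts with a set $S_i$ of $m$ objects. All objects are distinct, since ties can be broken by initial location. Let $R(x)$ be the number of objects that are at most $x$, and let
$$\rho(x)=R(x)/m\in(0,t].$$

For $s\le m$, the $s$ **regular samples** of $S_i$ are its objects of local rank $\lceil pm/s\rceil$, $p\in[s]$. Since $\lceil pm/s\rceil\le u$ exactly when $p\le us/m$,
$$\text{the $u$ smallest objects of $S_i$ include exactly }\lfloor us/m\rfloor\text{ samples.}\tag{1}$$

### 3.1 DealSort

In DealSort no machine collects all the samples, and no machine needs all the bucket boundaries. The first two rounds bring most objects to a machine whose index is close to their destination. During the same two rounds, each machine learns the boundaries close to its own index exactly, together with a coarser picture of the distant ranks. In the third round, most objects go directly to their buckets. Each remaining object is sent to a short range of candidate machines.

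Both tasks use one operation. A **table with $h$ piles** consists of $t$ orderings $\pi_1,\dots,\pi_t$ of $[h]$. Machine $\mathcal M_i$ **deals** a sorted list by placing its successive elements on the piles
$$\pi_i(1),\dots,\pi_i(h),\pi_i(1),\dots,\pi_i(h),\dots$$

The **modular table** with $h$ piles, for $2\le h\le t$, is defined as follows. Take a prime $q$ with $h<q\le2h$, and put $a_i=1+((i-1)\bmod(q-1))$. Then $\pi_i$ lists the numbers $j\in[h]$ in increasing order of $a_ij\bmod q$.

The algorithm uses a **data table** with $t$ piles, to be chosen later. It also has three integer parameters
$$r\ge4,\qquad 2\le h\le t,\qquad w\ge256\sqrt h\,\Lambda .$$
Put $\beta=\lceil t/h\rceil$ and $s=r\beta h$, so that $s\le2rt$. We assume $m\ge2rt$. By adding fewer than $t$ dummy objects to each machine, all larger than the real ones, we may also assume that $b=m/t$ is an integer.

Figure 1 gives the algorithm. The sets $Q_\kappa$, the functions $f_\kappa$ and $B$, and the terms *cut*, *settled* and *stray* are defined in Section 3.1.1.

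---

**DealSort**

**Round 1.** Each $\mathcal M_i$ sorts $S_i$ and deals it into $t$ **data piles** using the data table. Its contribution to data pile $j$ goes to $\mathcal M_j$. It also deals copies of its $s$ regular samples into $h$ **sample piles** using the modular table. Its contribution to sample pile $j$ goes to every machine whose index is congruent to $j$ modulo $h$.

**Round 2.** Each machine sorts its data pile, which has $m$ objects. For each $\kappa\in[t]$, it sends the $\kappa$-th run of $b$ consecutive objects to $\mathcal M_\kappa$, which becomes their **owner**.

Each machine also sorts its sample pile, say pile $j$, which has $r\beta t$ elements. It keeps every $\beta$-th element, obtaining an array $Z_j[1..rt]$. The machines that store $Z_j$ divide the $t$ recipients evenly among themselves. They send to each $\mathcal M_\kappa$ the **markers** $Z_j[p]$ for $p\in Q_\kappa\setminus\{0\}$.

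**Round 3.** The owner $\mathcal M_\kappa$ sends each settled object $x$ to $\mathcal M_{B(x)}$. It sends each stray $x$ to every $\mathcal M_i$ with
$$f_\kappa(x)-1\;\le\; i\;\le\; f_\kappa(x)+6|f_\kappa(x)-\kappa|/w+1.\tag{2}$$
Of the objects received in this round, $\mathcal M_i$ keeps those that pass cut $i-1$ and fail cut $i$, and sorts them.

---

**Fig. 1.** The DealSort algorithm.

#### 3.1.1 Computing bucket boundaries

For $i\in[t]$ and $u\ge1$, define
$$P(i,u)=\{0\}\cup\bigcup_{\ell\ge0}\big\{p\in[rt]:\ 2^\ell\mid p,\ |p-ri|\le u2^\ell\big\}.$$
These positions are dense near $ri$ and become sparser with distance. Let $P_i=P(i,rw)$ and $Q_i=P(i,2rw)$.

Each level $\ell$ contributes $O(rw)$ positions, and levels beyond $\lceil\log_2t\rceil$ add nothing new. Hence $|Q_i|=O(rw\Lambda)$. By the triangle inequality,
$$P_i\subseteq Q_\kappa\quad\text{whenever }|i-\kappa|\le w.\tag{3}$$

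Let $z_j(x)$ be the number of entries of $Z_j$ that are at most $x$. We estimate $\rho(x)$ by the nondecreasing function
$$f_i(x)=\frac1{rh}\sum_{j=1}^h\max\{p\in P_i:\ p\le z_j(x)\}.$$
For $p\ge1$, the condition $p\le z_j(x)$ means $Z_j[p]\le x$. So by (3), after Round 2 machine $\mathcal M_\kappa$ can evaluate $f_i$ for all $i\in[t]$ with $|i-\kappa|\le w$.

For $1\le i<t$, an object $x$ **passes cut $i$** if $f_i(x)\ge i$, and **fails** it otherwise. By convention, every object passes the cuts $i\le0$ and fails the cuts $i\ge t$. The **bucket** $B(x)$ is the first cut that $x$ fails. We show below that $x$ also fails all later cuts.

An object owned by $\mathcal M_\kappa$ is **settled** if it passes cut $\kappa-w$ and fails cut $\kappa+w$. Its owner can then determine its bucket. Any other object is a **stray**.

#### 3.1.2 Dealing tables

Suppose that $t$ disjoint sorted lists are dealt into $h$ piles. Let $c_j(R)$ count how many of the $R$ smallest elements overall land on pile $j$, and put
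$$e_j(R)=c_j(R)-R/h.$$
If all machines deal in the same order, these errors can be of order $t$ for most piles. Different orders make the errors cancel.

**Lemma 1.** *For the modular table with $h$ piles, all lists and all $R$,*
$$\sum_{j=1}^h e_j(R)^2\le16t^2\Lambda^2\qquad\text{and}\qquad\sum_{j=1}^h|e_j(R)|\le4t\sqrt h\,\Lambda .$$

*Proof.* The $R$ smallest elements form a prefix of each list. Let $p_i$ be its length in list $i$. This prefix gives $\lfloor p_i/h\rfloor$ elements to every pile. It gives one more to pile $j$ exactly when $a_ij\bmod q<\theta_i$, for some integer $\theta_i\in[0,q]$.

Let $\zeta=e^{2\pi\sqrt{-1}/q}$. Expand the indicator of $\{0,\dots,\theta_i-1\}$ on $\mathbb Z_q$ as $u\mapsto\sum_{|\xi|<q/2}g_i(\xi)\zeta^{\xi u}$. Summing a geometric series gives, for $\xi\ne0$,
$$|g_i(\xi)|\le\frac1{q|\sin(\pi\xi/q)|}\le\frac1{2|\xi|}.$$
For some $\mu$ independent of $j$, we have
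$$c_j(R)=\mu+\sum_{0<|\xi|<q/2}F_\xi(j),\qquad F_\xi(j)=\sum_{i=1}^tg_i(\xi)\zeta^{\xi a_ij}.$$

Fix $\xi\ne0$. Distinct values of $a_i$ give distinct characters of $\mathbb Z_q$, and each value occurs at most $\lceil t/h\rceil\le2t/h$ times. So every Fourier coefficient of $F_\xi$ has modulus at most $t/(h|\xi|)$. By Parseval's identity, the Euclidean norm of $F_\xi$ on $\mathbb Z_q$ is at most $qt/(h|\xi|)\le2t/|\xi|$.

Summing over $\xi$, the vector $(c_j(R)-\mu)_{j\in[h]}$ has norm at most $4t(1+\ln h)\le4t\Lambda$. Replacing $\mu$ by the mean $R/h$ cannot increase this norm. This proves the first inequality, and the second follows by Cauchy–Schwarz. ∎

Put $D=4t^{3/2}\Lambda$. A table with $t$ piles is **spreading** if the following hold for all lists, all $R\le R'$ and all $K\subseteq[t]$:
$$\sum_{j=1}^t|e_j(R)|\le D,\tag{4}$$
$$\sum_{j\in K}\big(c_j(R')-c_j(R)\big)\le\frac{2|K|(R'-R)}t+3t\Lambda.\tag{5}$$
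The modular table with $t$ piles satisfies (4) by Lemma 1. Property (5) says that a range of ranks cannot be concentrated on a few piles.

**Lemma 2.** *A table of $t$ independent uniformly random orderings of $[t]$ is spreading with probability at least $1-2(2t)^{-t}$. In particular, spreading tables exist.*

*Proof.* Any $t$ consecutive elements of a list put one element on each pile. It therefore suffices to consider runs of fewer than $t$ consecutive positions in each list. For (4) these runs are prefixes. For (5) each run is described by its length and its starting position modulo $t$.

Fix such runs, of total length $P\le t^2$, and fix $K\subseteq[t]$. Let $X$ count the elements of the runs that land on piles in $K$, and let $\mu=P|K|/t$. Each list samples piles without replacement, independently of the other lists. By Hoeffding's comparison theorem [11, Theorem 4], the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. So the moment generating function of $X$ is at most that of a binomial variable with $P$ trials and mean $\mu$. It follows that, for $y>0$,
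$$\Pr[X>\mu+y]\le e^{-2y^2/t^2},\qquad \Pr[X>2\mu+y]\le e^{(e-1)\mu-2\mu-y}\le e^{-y}.$$

For (4), note that $\sum_j|e_j|=2\max_K\sum_{j\in K}e_j$, because the errors sum to zero. There are $(2t)^t$ choices of prefixes and $K$. With $y=D/2$, each fails with probability at most $(2t)^{-2t}$.

For (5), there are at most $(2t)^{2t}$ choices of runs and $K$. With $y=3t\Lambda$, each fails with probability at most $(2t)^{-3t}$. A union bound completes the proof. ∎

#### 3.1.3 Analysis

We first show that the buckets are balanced. We then bound the traffic caused by strays, both at the senders and at the receivers.

**Lemma 3.** *For every object $x$ and every $i\in[t]$,*
$$0\le\rho(x)-f_i(x)\le\frac3r+\frac{|\rho(x)-i|}w .$$

*Proof.* Write $\rho=\rho(x)$, and let $Y$ be the number of samples that are at most $x$. By (1), $s\rho-t\le Y\le s\rho$. Since $h\beta\ge t$, this gives $r\rho-1\le Y/(h\beta)\le r\rho$. Also $z_j(x)=\lfloor c_j(Y)/\beta\rfloor$, where $c_j$ refers to the sample piles. Together with Lemma 1, these facts yield
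$$r\rho-2\le\frac1h\sum_jz_j(x)\le r\rho,\qquad \frac1h\sum_j|z_j(x)-r\rho|\le4\sqrt h\,\Lambda+2\le w.\tag{6}$$

Next, rounding an integer $z\in[0,rt]$ down to $P_i$ loses at most $4|z-ri|/(rw)$. To see this, take the least $\ell\ge0$ with $(rw-1)2^\ell\ge|z-ri|$. Then $2^\ell\lfloor z/2^\ell\rfloor\in P_i$. If $\ell=0$, nothing is lost. Otherwise the loss is less than
$$2^\ell<\frac{2|z-ri|}{rw-1}\le\frac{4|z-ri|}{rw}.$$

Combining this with (6) gives
$$0\le\rho-f_i(x)\le\frac2r+\frac4{r^2w}\big(w+r|\rho-i|\big).$$
The lemma follows because $r\ge4$. ∎

Let $1\le i<t$. By Lemma 3, $x$ fails cut $i$ if $\rho(x)<i$. It passes cut $i$ if $\rho(x)\ge i+4/r$, since then
$$f_i(x)-i\ge(1-1/w)(4/r)-3/r\ge0.$$
As $4/r\le1$, an object that passes a cut passes all earlier cuts. The function $B$ is nondecreasing, and
$$B(x)-1\le\rho(x)<B(x)+4/r.\tag{7}$$
So the buckets are consecutive ranges of the sorted order, each with at most $(1+4/r)m+1$ objects.

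For an object $x$ with owner $\mathcal M_\kappa$, let $d(x)=|\rho(x)-\kappa|$.

**Lemma 4.** *Every stray $x$ has $d(x)\ge w/2$. It is sent to at most $15d(x)/w$ machines, one of which is $\mathcal M_{B(x)}$. Each recipient $\mathcal M_i$ satisfies $|i-\rho(x)|\le15d(x)/w$.*

*Proof.* Write $d=d(x)$ and $f=f_\kappa(x)$. If $d\le w-1$, then $x$ passes cut $\kappa-w$ and fails cut $\kappa+w$. Hence a stray has $d>w-1\ge w/2$. By Lemma 3,
$$0\le\rho(x)-f\le1+d/w\le3d/w\le d/2.$$
Thus $d/2\le|f-\kappa|\le3d/2$, and
$$f\le\rho(x)\le f+6|f-\kappa|/w.$$
The interval (2) therefore contains $[\rho(x)-1,\rho(x)+1]$, which contains $B(x)$ by (7). The length of (2) is at most $9d/w+2\le13d/w$, so it contains at most $13d/w+1\le15d/w$ integers. ∎

**Lemma 5.** *Suppose the data table is spreading or modular. In Round 3, each machine sends $O(t^{3/2}\Lambda^2/w)$ copies of strays. It receives $O(G)$ copies, where*
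$$G=\begin{cases}t^{3/2}\Lambda^2/w+t\Lambda^2&\text{for a spreading table,}\\ t^{3/2}\Lambda^2/\sqrt w&\text{for the modular table.}\end{cases}$$

*Proof.* Here $c_j$ and $e_j$ refer to the data piles. An object $x$ of pile $j$ has owner index
$$\kappa=\lceil c_j(R(x))/b\rceil=\lceil\rho(x)+e_j(R(x))/b\rceil.\tag{8}$$
Divide the strays into classes $\delta\le d(x)<2\delta$, where $\delta$ is a power of two. A nonempty class has $w/4<\delta\le t$, so there are $O(\Lambda)$ classes. Fix one of them.

*Sending.* Fix the owner $\mathcal M_\kappa$, and let $x$ be one of its strays in this class, coming from pile $j$.

[CASE 1]: $\rho(x)\ge\kappa+\delta$. Then $c_j((\kappa+\delta)m)\le c_j(R(x))\le\kappa b$, so $e_j((\kappa+\delta)m)\le-\delta b$.

[CASE 2]: $\rho(x)\le\kappa-\delta$. Then $c_j((\kappa-\delta)m)\ge c_j(R(x))>(\kappa-1)b$, so $e_j((\kappa-\delta)m)\ge\delta b/2$.

The two ranks $(\kappa\pm\delta)m$ do not depend on $x$. By (4), at most $3D/(\delta b)$ piles fall under these cases. Each pile gives $b$ objects to $\mathcal M_\kappa$, and by Lemma 4 each stray of the class has at most $30\delta/w$ recipients. So $\mathcal M_\kappa$ sends at most $90D/w$ copies for the class.

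*Receiving.* Fix the recipient $\mathcal M_i$. By Lemma 4, the strays of the class that reach it satisfy $|\rho(x)-i|\le30\delta/w$. Their ranks lie in an interval $(R^-,R^+]$, with integers $0\le R^-\le R^+\le n$, of length
$$W=R^+-R^-\le60\delta m/w+1\le64\delta m/w.$$
Since $w\ge256$, we have $W/t\le64\delta b/w\le\delta b/4$.

Let $x$ be such a stray, coming from pile $j$. By (8), $|e_j(R(x))|\ge(\delta-1)b\ge\delta b/2$. Since $c_j$ is nondecreasing,
$$e_j(R^-)-W/t\le e_j(R(x))\le e_j(R^+)+W/t.$$
Hence $j$ belongs to the set
$$K=\{j:\ E_j\ge\delta b/4\},\qquad\text{where }E_j=|e_j(R^-)|+|e_j(R^+)|.$$
It remains to count the objects on piles in $K$ whose ranks lie in $(R^-,R^+]$.

For a spreading table, (4) gives $|K|\le8D/(\delta b)$. By (5), the count is at most
$$2\cdot\frac{8D}{\delta b}\cdot\frac{64\delta b}w+3t\Lambda=O(D/w+t\Lambda).$$

For the modular table, a pile $j\in K$ contributes at most $W/t+E_j\le2E_j\le8E_j^2/(\delta b)$ objects. By Lemma 1, the count is $O(t^2\Lambda^2/(\delta b))$. It is also at most $W=O(\delta bt/w)$. It is therefore at most the geometric mean of these two bounds, which is $O(t^{3/2}\Lambda/\sqrt w)$.

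Summing over the classes proves the lemma. ∎

**Theorem 1.** *Let $r,h,w$ be as above, let $m\ge2rt$, and let the data table be spreading or modular. DealSort sorts every input. In each round, the workload of a machine, the number of words it sends, and the number of words it receives are each at most $(1+4/r)m+O(H)$, where*
$$H=rt^2/h+rhw\Lambda+G.$$

*Proof.* Every object $x$ has one owner, which sends it to $\mathcal M_{B(x)}$ exactly once. For strays this follows from Lemma 4. Each $\mathcal M_i$ can test cuts $i-1$ and $i$, so it keeps exactly bucket $i$. The output is therefore sorted.

In each of the first two rounds, a machine sends $m$ data objects and receives $m$ in their place. In Round 1 it also sends at most $s\beta$ samples and receives $r\beta t$ samples. Both numbers are $O(rt^2/h)$.

Each array $Z_j$ is stored on at least $\lfloor t/h\rfloor\ge t/(2h)$ machines. So in Round 2 a machine sends markers to at most $2h$ recipients, and it receives markers from $h$ arrays. This costs $O(rhw\Lambda)$ words.

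In Round 3 a machine sends at most $m$ settled objects. By (7) it receives at most $(1+4/r)m+1$ of them. Lemma 5 bounds the strays in both directions by $O(G)$. Finally, the padding adds $O(t)=O(H)$ to these bounds. ∎

**Theorem 2.** *Let $r\ge4$ be an integer. With suitable $h$ and $w$, the following hold.*

*(a) With a spreading data table and $n\ge rt^{11/5}\Lambda^2$, DealSort is $\big(3,\,1+4/r+O(rt^{11/5}\Lambda^2/n)\big)$-minimal.*

*(b) With the modular data table and $n\ge rt^{9/4}\Lambda^2$, DealSort is $\big(3,\,1+4/r+O(rt^{9/4}\Lambda^2/n)\big)$-minimal.*

*The hidden constants are absolute.*

*Proof.* Both hypotheses imply $m\ge2rt$, since $\Lambda^2>2$.

For (a), take $h=\lceil t^{4/5}\rceil$ and $w=\lceil256\sqrt h\,\Lambda\rceil$. Then $G=O(t^{11/10}\Lambda+t\Lambda^2)$ and $H=O(rt^{6/5}\Lambda^2)$.

For (b), take $h=\lceil t^{3/4}\rceil$ and $w=\lceil256\sqrt t\,\Lambda\rceil$. Then $G=O(t^{5/4}\Lambda^{3/2})$ and $H=O(rt^{5/4}\Lambda^2)$.

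Dividing the bound of Theorem 1 by $m=n/t$ gives the stated values of $k$. In both cases $H=O(m)$.

It remains to check the computation. Local sorting takes $O(m\log n)$ time. Since $f_i$ changes value only at markers, cut $i$ is represented by the smallest marker that passes it, or by $+\infty$ if none does. Binary search among the sorted markers finds this boundary with $O(\log n)$ evaluations of $f_i$, each costing $O(h\log(rt))$ time. A machine needs at most $2w+1$ boundaries, for a total of
$$O(wh\log(rt)\log n)=O(H\log n).$$
Finally, $\mathcal M_\kappa$ obtains $f_\kappa(x)$ for all of its objects by merging them with its markers and keeping a running sum. ∎

In (a), choose $r$ near the square root of $n/(t^{11/5}\Lambda^2)$. When this ratio tends to infinity, we obtain
$$k=1+O\Big(\Lambda\sqrt{t^{11/5}/n}\Big)=1+o(1).$$
For example, at $n=t^3$ this is $1+O(t^{-2/5}\log t)$, whereas the bound for SMMS is at least $4$ for every integer $r$.

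### 3.2 SketchSort: an algorithm for keys of bounded length

Now let the objects be distinct $\lambda$-bit strings in lexicographic order. Prefixes give all machines common names for ranges of keys. The machines can therefore summarize their samples by short vectors and add these vectors, instead of sending the samples.

#### 3.2.1 Computing bucket boundaries

We use the expanders of Guruswami, Umans and Vadhan [9] in the following form. Fix $\gamma>0$. Given $U$, $J\le U/2$ and $\eta\in(0,1)$, there is a bipartite graph with these properties:

- It has $U$ left vertices, left degree $d=(\log U/\eta)^{O(1)}$, and at most $d^3(2J)^{1+\gamma}$ right vertices.
- Every set $T$ of at most $2J$ left vertices has a neighborhood $\Gamma(T)$ of size at least $(1-\eta)d|T|$.
- The neighbors of a left vertex can be computed in time $(\log U/\eta)^{O(1)}$.

The hidden constants depend on $\gamma$. We have allowed an extra factor $d$ on the right side, so that appending edge labels makes the $d$ neighbors of each left vertex distinct.

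Each machine takes $s=rt$ regular samples. The left vertices are the binary strings of length at most $\lambda$. Let $y_v$ be the number of samples, over all machines, with prefix $v$. Then $\|y\|_1=(\lambda+1)rt^2$. Put
$$J=(\lambda+2)rt,\qquad\eta=\frac1{4r(\lambda+1)}.$$
Each right vertex has a **counter**, equal to the sum of $y_v$ over its neighbors $v$. Let $\hat y_v$ be the smallest counter adjacent to $v$. Clearly $\hat y_v\ge y_v$.

---

**SketchSort**

**Round 1.** The counters are divided evenly among the machines. Each machine sorts its objects and computes the contribution of its samples to every counter. It sends each contribution to the machine responsible for that counter.

**Round 2.** Each machine adds the contributions it has received and sends its counters to all machines.

**Round 3.** Every machine builds the same binary tree. Starting from the empty string, it splits a string $v$ into $v0$ and $v1$ whenever $|v|<\lambda$ and $\hat y_v>t$. A leaf $v$ gets weight $\min(\hat y_v,t)$. The leaves are grouped into buckets from left to right, and a bucket is closed as soon as its weight exceeds $(r+1)t$. Any remaining leaves form a last bucket. The objects of bucket $i$ are sent to $\mathcal M_i$, which sorts them.

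---

**Fig. 2.** The SketchSort algorithm.

#### 3.2.2 Analysis

A single estimate $\hat y_v$ may be far too large. It is enough to bound the total error of a small set of estimates.

**Lemma 6.** *Every set $T$ of at most $J$ strings satisfies $\sum_{v\in T}(\hat y_v-y_v)\le t^2$.*

*Proof.* Assume $T$ is nonempty, and start with $T'=T$. While some string outside $T'$ has more than $2\eta d$ neighbors in $\Gamma(T')$, add it to $T'$. The process stops after fewer than $|T|$ additions. Otherwise we would obtain $2|T|$ strings with fewer than
$$d|T|+(1-2\eta)d|T|=(1-\eta)d\cdot2|T|$$
neighbors, contrary to expansion.

Let $\Sigma$ be the sum of the counters in $\Gamma(T')$. The stopping rule gives
$$\Sigma\le d\sum_{v\in T'}y_v+2\eta d\|y\|_1 .$$
For each $\theta\ge0$, every neighbor of the set $\{v\in T':\hat y_v>\theta\}$ has a counter greater than $\theta$. Applying expansion to this set and integrating over $\theta$ gives
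$$\Sigma\ge(1-\eta)d\sum_{v\in T'}\hat y_v .$$
Therefore
$$\sum_{v\in T'}(\hat y_v-y_v)\le\frac{3\eta}{1-\eta}\|y\|_1\le4\eta\|y\|_1=t^2.$$
All terms are nonnegative, so the bound holds for $T$ as well. ∎

**Theorem 3.** *For every $\gamma>0$ there is a constant $C$ such that, for every integer $r\ge1$, SketchSort is $(3,1+3/r)$-minimal on distinct $\lambda$-bit keys whenever $n\ge(r\lambda)^Ct^{2+\gamma}$.*

*Proof.* Fewer than $J$ strings have $\hat y_v>t$. Otherwise $J$ estimates would sum to more than $Jt\ge\|y\|_1+t^2$, contradicting Lemma 6. So the tree has at most $J$ leaves.

The leaves partition the key space into intervals, and their true sample counts sum to $rt^2$. By Lemma 6, their total weight is at most $(r+1)t^2$. Hence at most $t-1$ buckets are closed, and there are at most $t$ buckets in all. Each has weight at most $(r+2)t$.

The weight of a leaf $v$ is at least $y_v$. Indeed, if $|v|<\lambda$, the weight is $\hat y_v$, and if $|v|=\lambda$, then $y_v\le1$. Thus a bucket contains at most $(r+2)t$ samples. By (1), an interval containing $\sigma$ samples of $S_i$ contains fewer than $(\sigma+1)m/(rt)$ objects of $S_i$. Summing over the machines, a bucket has fewer than
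$$\big((r+2)t+t\big)\frac m{rt}=(1+3/r)m$$
objects. Each machine sends $m$ objects in Round 3.

There are $(r\lambda)^{O(1)}t^{1+\gamma}$ counters. The same expression bounds the traffic of a machine in Rounds 1 and 2, the space for its counters and tree, and its computation apart from sorting and distributing the objects. For large enough $C$, all of these are at most $m/r$, and each counter fits in a word. The condition $J\le U/2$ also holds, since $U\ge2^\lambda\ge n$. ∎

### 3.3 Discussion

If $\lambda=t^{o(1)}$, apply Theorem 3 with $\gamma/2$ and $r=\lceil\Lambda\rceil$. This gives $k=1+o(1)$ for $n\ge t^{2+\gamma}$ as $t\to\infty$. An algorithm that delivers a list of all $t-1$ boundaries to one machine needs $2km\ge t-1$. So the exponent $2$ cannot be lowered by algorithms of that kind.

DealSort needs nothing from the keys except comparisons. In exchange, it moves the data in all three rounds. The model permits this, but the total traffic is about three times that of SMMS or SketchSort. Our improvements are asymptotic in $t$. We have not optimized the constants or run experiments.

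## 4 A Lower Bound

In a **comparison-based** algorithm, objects are indivisible tokens labeled by their initial locations. A machine may copy and send the objects it holds, and it may compare them. Its actions depend only on labels, on the outcomes of its comparisons, and on the other information it has received. In this section that other information is unlimited and free.

**Theorem 4.** *Every deterministic comparison-based $(3,k)$-minimal sorting algorithm has $k\ge\frac1{16}(t^2/n)^{1/4}$.*

*Proof.* Allow each machine to keep every object it has seen and to know their relative order. Let $\mathcal H_j^u$ be the set held by $\mathcal M_j$ after round $u$. A machine receives at most $2km$ objects per round, and $k\ge1$. So on every input,
$$|\mathcal H_j^u|\le L:=7km.$$
We consider only inputs in which the objects $(i,1),\dots,(i,m)$ of each $\mathcal M_i$ are in increasing order. Round 1 is the same on all such inputs.

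*Step 1: blocks with no internal comparisons.* Join two objects from different initial machines by an edge if some $\mathcal H_j^1$ contains both. There are at most $tL^2/2$ edges.

Choose shifts $\sigma_i\in\{0,\dots,m-1\}$ independently and uniformly, and put object $(i,p)$ in **slot** $\sigma_i+p$. There are fewer than $2m$ slots, and the ends of an edge share a slot with probability at most $1/m$. Fix shifts for which at most $tL^2/(2m)$ edges lie within slots. The graph formed by these edges has average degree at most $\Delta=L^2/m^2$.

At least $n/2$ objects have degree at most $2\Delta$ in this graph. Color them properly with at most $3\Delta$ colors. A **block** is the set of colored objects with a given slot and color. There are at most $6m\Delta$ blocks, so Cauchy–Schwarz gives
$$\sum_{\text{blocks }X}|X|^2\ge\frac{(n/2)^2}{6m\Delta}=\frac{t^2m^3}{24L^2}.\tag{9}$$

Fix a **base input** that orders the objects by slot and keeps each block contiguous. The objects of a slot come from different machines, so no $\mathcal H_j^1$ contains two objects of one block. Permuting a block therefore changes no message of Round 1 or Round 2.

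*Step 2: an object in a large block needs many copies.* Let $x$ belong to a block $X$. Let $\nu(x)$ be the number of machines holding $x$ after Round 3 on the base input. We claim that
$$|X|\le\nu(x)L.\tag{10}$$

Let $V\subseteq X$ consist of the objects that share a machine with $x$ after Round 2, including $x$ itself. Move the members of $V$ below $x$ to the bottom of the block, and those above $x$ to the top, preserving their order. Keep $X\setminus V$ in the middle in a fixed order. Consider the family of inputs obtained by inserting $x$ at any position in this middle part.

After Round 2, a machine that holds $x$ has the same view on these inputs as on the base input. Hence the same $\nu(x)$ machines hold $x$ at the end. Moreover, after Round 2 no machine can distinguish two inputs of the family. So the messages of Round 3 and the sets $\mathcal H_j^3$ are constant on the family.

Suppose some $y\in X\setminus V$ lies in none of these sets together with $x$. Then no machine can distinguish the input with $x$ immediately before $y$ from the input with $x$ immediately after $y$. The output is wrong on one of them. Thus the $\nu(x)$ sets containing $x$ cover $X\setminus V$. They also cover $V$, because machines keep their objects. This proves (10).

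*Step 3: counting.* Summing (10) over all colored objects gives
$$\sum_X|X|^2\le L\sum_x\nu(x)\le tL^2.$$
With (9), this yields $L^4\ge tm^3/24$, that is, $(7k)^4\ge t^2/(24n)$. The theorem follows since $7\cdot24^{1/4}<16$. ∎

## 5 Related Work

The closest work is that of Huang and Fu [12], from which we take the model and the problem. Their definition sharpens the minimal MapReduce algorithms of Tao, Lin and Xiao [20]. Regular sampling goes back to Shi and Schaeffer [19], whose algorithm also assumes $n\ge t^3$. Randomized sample sort, including Terasort, needs only about $t\log n$ samples, and so works in three rounds at nearly quadratic input size [20]. Its guarantee holds with high probability, while ours hold in the worst case. Yang, Harsh and Solomonik [22] study the tradeoff between rounds and sample size for randomized partitioning.

Among deterministic methods, columnsort [13] requires $n$ to be about $2t^3$. Chaudhry and Cormen [4] relax this to $O(t^{5/2})$ by adding a permutation step and a sorting step. Dobrokhotova-Maikova, Kozachinskiy and Podolskii [6] prove that depth-four sorting networks need comparators of arity $\Omega(n^{2/3})$. Viewing a comparator as a machine, such a network makes three exchanges and needs $n=\Omega(t^3)$. DealSort escapes this bound because it is not a sorting network: it copies samples, and its last exchange depends on the data.

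Goodrich [8] sorts with load $O(m)$ in $O(\log n/\log(m+1))$ rounds. Lenzen [15] sorts $t^2$ keys in 37 rounds in the more restrictive congested clique. These algorithms cover smaller inputs than ours, but they do not give three rounds or $k$ near $1$. The recent algorithm of Dong, Wang and Yi [7] also hides its communication pattern. It is randomized, takes five rounds, and has load $(1+o(1))m$ when $t^3=o(n)$.

DealSort builds on several known ideas. Cyclic dealing is the transposition step of columnsort, and Helman, JáJá and Bader [10] combine it with regular sampling. Repeated thinning of sorted samples appears in the work of Munro and Paterson [17]. Ajtai, Komlós and Szemerédi [1] and Pippenger [18] use fixed expanding structures that work for every input, and the former also classify misplaced elements by their distance from the correct position. What we add is the combination of different dealing orders with markers at all scales, which lets nearby machines agree on boundaries while the data is still moving.

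The estimator in SketchSort is the Count-Min sketch on dyadic intervals [5]. Li, Nakos and Woodruff [16] use it with expanders to find heavy hitters deterministically, and Lemma 6 is close in spirit to the collision bounds of Berinde et al. [2]. The adversary in Section 4 follows the independent-set method of Valiant [21] and the merging lower bound of Borodin and Hopcroft [3]. Its shifts are an instance of the random-delay technique [14].

## 6 Conclusion

Deterministic sorting in three rounds with nearly perfect balance does not need a cubic amount of data. For arbitrary ordered keys, $n=\omega(t^{11/5}\log^2t)$ suffices with a non-explicit table, and $n=\omega(t^{9/4}\log^2t)$ suffices with an explicit one. For keys of $t^{o(1)}$ bits, $n\ge t^{2+\gamma}$ suffices for any fixed $\gamma>0$. Deterministic comparison-based algorithms need $n=\Omega(t^2)$. We leave open the exact comparison-based exponent in $[2,11/5]$ and the explicit construction of spreading tables.

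## References

1. M. Ajtai, J. Komlós, E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica* 3, 1983.
2. R. Berinde, A. Gilbert, P. Indyk, H. Karloff, M. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. *Allerton*, 2008.
3. A. Borodin, J. Hopcroft. Routing, merging, and sorting on parallel models of computation. *J. Comput. Syst. Sci.* 30, 1985.
4. G. Chaudhry, T. Cormen. Stupid columnsort tricks. Dartmouth College report TR2003-444, 2003.
5. G. Cormode, S. Muthukrishnan. An improved data stream summary: the count-min sketch and its applications. *J. Algorithms* 55, 2005.
6. N. Dobrokhotova-Maikova, A. Kozachinskiy, V. Podolskii. Constant-depth sorting networks. arXiv:2208.08394, 2022.
7. Q. Dong, Y. Wang, K. Yi. Communication-oblivious permutation and sorting. arXiv:2610.39922, 2026.
8. M. Goodrich. Communication-efficient parallel sorting. *SIAM J. Comput.* 29, 1999.
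9. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56, 2009.
10. D. Helman, J. JáJá, D. Bader. A new deterministic parallel sorting algorithm with an experimental evaluation. *ACM J. Exp. Algorithmics* 3, 1998.
11. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.
12. S. Huang, A. W.-C. Fu. $(\alpha,k)$-minimal sorting and skew join in MPI and MapReduce. arXiv:1403.5381, 2014.
13. T. Leighton. Tight bounds on the complexity of parallel sorting. *IEEE Trans. Comput.* 34, 1985.
14. T. Leighton, B. Maggs, S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica* 14, 1994.
15. C. Lenzen. Optimal deterministic routing and sorting on the congested clique. *PODC*, 2013.
16. Y. Li, V. Nakos, D. Woodruff. On low-risk heavy hitters and sparse recovery schemes. arXiv:1709.02919, 2017.
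17. J. I. Munro, M. Paterson. Selection and sorting with limited storage. *Theor. Comput. Sci.* 12, 1980.
18. N. Pippenger. Sorting and selecting in rounds. *SIAM J. Comput.* 16, 1987.
19. H. Shi, J. Schaeffer. Parallel sorting by regular sampling. *J. Parallel Distrib. Comput.* 14, 1992.
20. Y. Tao, W. Lin, X. Xiao. Minimal MapReduce algorithms. *SIGMOD*, 2013.
21. L. Valiant. Parallelism in comparison problems. *SIAM J. Comput.* 4, 1975.
22. W. Yang, V. Harsh, E. Solomonik. Optimal round and sample-size complexity for partitioning in parallel sorting. *SPAA*, 2023.
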